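\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\SH}{\textsc{SAEF-House-Allocation}}
\newcommand{\Gr}{\textsc{Greedy}}

\title{SumAvg-Envy-Free House Allocation:\\
Identical Orders and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SumAvg-envy-freeness is a fairness concept for weighted agents, under which
envy counts only if it is present both with and without the weights. Liu and
Xiao proved that finding a SumAvg-envy-free house allocation is NP-hard with
two weights and three utility values. They asked whether the problem is
polynomial-time solvable under identical order preferences. We answer this
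question positively with an $O(knm+m\log m)$-time algorithm for $n$ agents,
$m$ houses and $k$ distinct weights. We also strengthen their hardness
theorem to two weights and two utility values, and determine exactly which
sets of weights and values make the problem hard. Furthermore, if the number
of weights is unbounded, two preference orders and two utility values already
give NP-hardness. Together with a polynomial-time algorithm for bounded
numbers of both weights and orders, these results classify the problem as
polynomial-time solvable or NP-complete under every combination of bounds on
the numbers of weights, utility values and orders.
\end{abstract}

\section{Introduction}

In the house allocation problem, each agent is to receive exactly one of a
set of indivisible resources, called houses. The problem models the
assignment of dormitory rooms, offices and public housing. A standard
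fairness requirement is envy-freeness~\cite{foley}, which asks that nobody
prefer the house of another agent to her own. When agents have different
entitlements, for example families of different sizes, one can give each
agent a weight and compare utilities per unit of
weight~\cite{chakraborty}. For both the unweighted and the weighted concept,
a fair house allocation can be found in polynomial time whenever one
exists~\cite{gan,dai24}.

Such allocations often do not exist. Liu and Xiao~\cite{liuxiao} therefore
proposed \emph{SumAvg-envy-freeness}, under which one agent envies another
only if she loses both the unweighted and the weighted comparison. In their
experiments, this relaxation is satisfiable far more often than either
original concept. However, they proved that it makes house allocation
NP-hard, even with two weights and three utility values. They gave
polynomial-time algorithms for 0/1 preferences and for identical preferences.
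They left open the case of \emph{identical order preferences}, where the
agents agree on a ranking of the houses but may have different utilities and
different ties.

In this paper, we solve this open case in polynomial time and reduce the
three values in the hardness theorem to two. We then locate the boundary
between the easy and the hard cases in terms of the numbers of weights,
values and orders.

\subsection{More Related Work}

\paragraph{Weighted Models.}
Chakraborty et al.~\cite{chakraborty} studied weighted envy-freeness and its
relaxations for indivisible goods, and Suksompong~\cite{suksompong} surveys
the area. To our knowledge, the results of~\cite{liuxiao} are the strongest
earlier results on SumAvg-envy-free house allocation.

\paragraph{House Allocation.}
Gan et al.~\cite{gan} compute envy-free house allocations by repeatedly
discarding houses that no solution can use. Dai et al.~\cite{dai24} extend
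this approach to weighted envy-freeness by discarding agent--house pairs.
Minimizing the number of envious agents is NP-hard~\cite{kamiyama}, but
becomes tractable on some restricted preference domains~\cite{hosseini}.
Recently, Dai et al.~\cite{dai26} minimized subsidies for two types of agents
by fixing, among other things, the best house that each type receives.
Theorem~\ref{thm:xp} below uses a similar enumeration.

\paragraph{Scheduling.}
Our algorithm for identical orders follows the discarding principle
of~\cite{gan,dai24}, but it discards the worst candidates of an agent rather
than the best ones. It borrows two tools from the scheduling of unit-time
jobs. One is the rule that puts each job in the latest free slot before its
deadline, with the associated counting test~\cite{clrs}. The other is the
repeated tightening of deadlines, as used by Garey and Johnson~\cite{gj77}.

\section{The Model and Our Contributions}

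\subsection{Three Measures of an Instance}

Let $k$ be the number of distinct weights, and let $v$ be the number of
distinct values taken by all the utility functions together. An ordering of
the houses \emph{fits} an agent if her utilities are non-increasing along it.
The \emph{number of orders} $d$ is the smallest number of orderings such that
every agent is fitted by one of them. Thus $d=1$ means identical order
preferences.

The algorithm of Liu and Xiao for identical preferences rests on the fact
that the agents can be placed in the order of their weights. This fails under
identical order preferences.

\begin{example}
Agent $a_1$ has weight $1$ and values houses $r_1,r_2$ at $1,0$. Agent $a_2$
has weight $2$ and values both houses at $1$. The ordering $r_1,r_2$ fits
both agents, but the only SumAvg-envy-free allocation gives $r_1$ to the
lighter agent.
\end{example}

\subsection{Computational Complexity}

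Our main result is the following dichotomy.

\begin{theorem}\label{thm:main}
Fix $k^*,v^*,d^*\in\{1,2,\dots\}\cup\{\infty\}$, and consider the instances
with $k\le k^*$, $v\le v^*$ and $d\le d^*$. If one of $k^*,v^*,d^*$ equals
$1$, or if both $k^*$ and $d^*$ are finite, then in polynomial time we can
find a SumAvg-envy-free house allocation or report that none exists. In every
other case, deciding existence is NP-complete.
\end{theorem}

Table~\ref{tab:results} lists the individual results. Section~\ref{sec:easy}
gives the algorithms. Since $k\le n\le m$, our time bound for identical
orders is never worse than the $O(nm^2)$ bound that was known for identical
preferences. Section~\ref{sec:hard} gives the hardness results and proves
Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Restriction & Liu and Xiao~\cite{liuxiao} & This paper\\
\hline
identical preferences & $O(nm^2)$ & $O(knm+m\log m)$ (Thm.~\ref{thm:one})\\
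identical order ($d=1$) & open & $O(knm+m\log m)$ (Thm.~\ref{thm:one})\\
$d=1$ apart from $t$ given agents & -- & $O(n^2m^{t+2})$ (Thm.~\ref{thm:dev})\\
$k$ and $d$ bounded & -- & $m^{kd+O(1)}$ (Thm.~\ref{thm:xp})\\
\hline
$k=2$, $d$ unbounded & NP-hard for $v=3$ & NP-hard for $v=2$ (Thm.~\ref{thm:weights})\\
 & & W[1]-hard in $d$ (Thm.~\ref{thm:w1})\\
$d=2$, $k$ unbounded & -- & NP-hard for $v=2$ (Thm.~\ref{thm:orders})\\
 & & W[1]-hard in $k$ (Thm.~\ref{thm:w1})\\
\hline
\end{tabular}
\caption{Complexity of SumAvg-envy-free house allocation. The number $v$ of
values is unrestricted unless it is stated in the entry.}
\label{tab:results}
\end{table}

\section{Preliminaries}

We write $[x]=\{1,\dots,x\}$. An instance has agents $A=\{a_1,\dots,a_n\}$
and houses $R=\{r_1,\dots,r_m\}$, where $m\ge n$. Agent $a_i$ has a positive
rational weight $w_i$ and a non-negative integer utility $u_i(r)$ for each
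house $r$. An \emph{allocation} is an injective map $\pi:A\to R$. Running
times count arithmetic operations and comparisons, all on numbers of
polynomial length.

\begin{definition}[\cite{liuxiao}]
An allocation $\pi$ is SumAvg-envy-free (SAEF) if for all $a_i,a_j\in A$,
\[
u_i(\pi(a_i))\ge u_i(\pi(a_j))\quad\text{or}\quad
\frac{u_i(\pi(a_i))}{w_i}\ge\frac{u_i(\pi(a_j))}{w_j}.
\]
It is Sum-envy-free (SEF) if the first inequality always holds.
\end{definition}

Let $\lambda_{ij}=\max\{1,w_j/w_i\}$. We say that $a_i$ \emph{envies} $a_j$
if $u_i(\pi(a_j))>\lambda_{ij}\,u_i(\pi(a_i))$. An allocation is SAEF exactly
when no agent envies another. We study the following problem.

\noindent\rule{\linewidth}{0.2mm}
\SH\\
\textbf{Instance:} Agents $A$, houses $R$, weights $w_i$ and utility
functions $u_i$.\\
\textbf{Task:} Find an SAEF allocation or report that none exists.\\
\rule{\linewidth}{0.2mm}

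Hardness statements refer to the decision version, which is clearly in NP. We
will use the result of Gan et al.~\cite{gan} that, for arbitrary utilities,
one can find an SEF allocation or report that none exists in polynomial time.

We index the agents so that $w_1\le\dots\le w_n$. Let
$\omega_1<\dots<\omega_k$ be the distinct weights, and let $A_c$ be the set
of agents of weight at most $\omega_c$.

\begin{property}\label{p:char}
An allocation $\pi$ is SAEF if and only if
\begin{equation}\label{eq:char}
w_i\max_{r\in\pi(A_c)}u_i(r)\le\omega_c\,u_i(\pi(a_i))
\qquad\text{for all }c\in[k]\text{ and }a_i\in A_c.
\end{equation}
\end{property}

\begin{proof}
For $a_i,a_j\in A_c$ we have $\lambda_{ij}\le\omega_c/w_i$, so every SAEF
allocation satisfies~\eqref{eq:char}. Conversely, given $a_i$ and $a_j$,
choose $c$ with $\omega_c=\max\{w_i,w_j\}$. Both agents lie in $A_c$ and
$\lambda_{ij}=\omega_c/w_i$, so~\eqref{eq:char} implies that $a_i$ does not
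envy $a_j$.
\end{proof}

\section{Polynomial-Time Solvable Cases}\label{sec:easy}

\subsection{Identical order preferences}

Suppose that some ordering fits all agents. We can find one in
$O(nm+m\log m)$ time by sorting the houses by non-increasing
$\sum_i u_i(r)$. Indeed, this sum is non-increasing along any common
ordering, and two houses with the same sum are then valued equally by every
agent. We identify each house with its position, so that $R=[m]$ and
$u_i(1)\ge\dots\ge u_i(m)$ for all $i$. Let $\ell_c(\pi)=\min\pi(A_c)$. By
Property~\ref{p:char}, $\pi$ is SAEF if and only if
\begin{equation}\label{eq:one}
w_i\,u_i(\ell_c(\pi))\le\omega_c\,u_i(\pi(a_i))
\qquad\text{for all }c\in[k]\text{ and }a_i\in A_c.
\end{equation}

For later use, we solve a slightly more general problem. Each house $p$ has a
\emph{threshold} $\tau(p)\in[0,\infty]$. For a vector $D\in[m]^n$ of
\emph{deadlines}, an allocation $\pi$ is \emph{$D$-feasible} if
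$\pi(a_i)\le D_i$ and $\tau(\pi(a_i))\le w_i$ for all $i$. Given initial
deadlines $D^0$, a \emph{solution} is a $D^0$-feasible SAEF allocation. The
original problem is the case $\tau\equiv0$ and $D^0=(m,\dots,m)$.

The procedure $\Gr(D)$ serves the agents in the order $a_1,\dots,a_n$, that
is, from the lightest to the heaviest. It gives $a_i$ the largest free house
$p$ with $p\le D_i$ and $\tau(p)\le w_i$, and it fails if there is no such
house. The key fact is that this one allocation maximizes all the numbers
$\ell_1,\dots,\ell_k$ simultaneously.

\begin{property}\label{p:greedy}
If $\pi$ is a $D$-feasible allocation, then $\Gr(D)$ succeeds, and its output
$g$ satisfies $\ell_c(g)\ge\ell_c(\pi)$ for all $c\in[k]$.
\end{property}

\begin{proof}
We transform $\pi$ into $g$, keeping it $D$-feasible and never decreasing any
$\ell_c$. Suppose that $\pi$ agrees with the procedure on
$a_1,\dots,a_{i-1}$. The house $p=\pi(a_i)$ is a possible choice in step $i$,
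so the procedure chooses some $p'\ge p$. If $p'>p$, we move $a_i$ to $p'$. If
an agent $a_j$ held $p'$, then $j>i$, and we move $a_j$ to $p$. The result is
$D$-feasible because $p<p'\le D_j$ and $\tau(p)\le w_i\le w_j$. Every set
$A_c$ that contains $a_j$ also contains $a_i$. Hence each set $\pi(A_c)$
either stays the same or has $p$ replaced by the larger house $p'$. Repeating
this for $i=1,\dots,n$ proves the property.
\end{proof}

We call $D$ \emph{safe} if $D\le D^0$ coordinatewise and every solution is
$D$-feasible.

\begin{property}\label{p:safe}
Let $D$ be safe, and suppose that $\Gr(D)$ returns $g$. If some $c\in[k]$ and
$a_i\in A_c$ satisfy
\begin{equation}\label{eq:viol}
w_i\,u_i(\ell_c(g))>\omega_c\,u_i(D_i),
\end{equation}
then $D_i>1$, and $D$ remains safe when $D_i$ is decreased by one. Otherwise,
$g$ is a solution.
\end{property}

\begin{proof}
Suppose that~\eqref{eq:viol} holds. Since $w_i\le\omega_c$, we have
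$u_i(\ell_c(g))>u_i(D_i)$, and so $D_i>1$. Let $\pi$ be any solution. It is
$D$-feasible, so~\eqref{eq:one} and Property~\ref{p:greedy} give
\[
\omega_c\,u_i(\pi(a_i))\ge w_i\,u_i(\ell_c(\pi))\ge w_i\,u_i(\ell_c(g))
>\omega_c\,u_i(D_i).
\]
Thus $\pi(a_i)<D_i$. If no pair satisfies~\eqref{eq:viol}, then $g$
satisfies~\eqref{eq:one}, because $u_i(g(a_i))\ge u_i(D_i)$ for all $i$. As
$g$ is also $D^0$-feasible, it is a solution.
\end{proof}

Our algorithm starts with $D=D^0$ and repeats the following steps.
\begin{enumerate}
\item Run $\Gr(D)$. If it fails, report that there is no solution.
\item If its output $g$ satisfies~\eqref{eq:viol} for some $c$ and
$a_i\in A_c$, decrease $D_i$ by one. Otherwise, return $g$.
\end{enumerate}
By Properties~\ref{p:greedy} and~\ref{p:safe}, the vector $D$ stays safe and
the answer is correct. There are at most $nm$ rounds, and each takes $O(nm)$
time. So the general problem is solved in $O(n^2m^2)$ time. Without
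thresholds, there is a faster implementation.

\begin{theorem}\label{thm:one}
\SH\ under identical order preferences can be solved in $O(knm+m\log m)$
time.
\end{theorem}

\begin{proof}
Here $\tau\equiv0$. For $c\in[k]$ and $p\in[m]$, let
\[
z_c(p)=|\{a_i\in A_c: D_i\le p\}|,\qquad
L_c=\min\{p-z_c(p)+1 : z_c(p)>0\}.
\]
We claim that $\Gr(D)$ succeeds if and only if $L_k\ge1$, and that in this
case $\ell_c(g)=L_c$ for all $c$.

Suppose that it succeeds. The agents counted by $z_c(p)$ hold distinct houses
between $\ell_c(g)$ and $p$. Hence $L_c\ge\ell_c(g)\ge1$. Now consider the
moment when exactly the agents of $A_c$ have been served. Let $p$ be maximal
such that all the houses $\ell_c(g),\dots,p$ are occupied. Either $p=m$ or
house $p+1$ is still free, so every holder of one of these houses has
deadline at most $p$. Therefore $z_c(p)\ge p-\ell_c(g)+1$, which gives
$L_c\le\ell_c(g)$.

Suppose instead that it fails at $a_i$. Let $p\ge D_i$ be maximal such that
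all the houses $1,\dots,p$ are occupied at that moment. As before, their
holders have deadlines at most $p$, and so does $a_i$. Hence $z_k(p)\ge p+1$
and $L_k\le0$. This proves the claim.

We can thus maintain the numbers $z_c(p)$ and $L_c$ instead of running \Gr\
in each round, and answer no as soon as $L_k\le0$. Initializing them takes
$O(km)$ time. When $D_i$ drops from $p+1$ to $p$, the only counters that
change are the $z_c(p)$ with $a_i\in A_c$, and each grows by one. For these
$c$, the new value of $L_c$ is $\min\{L_c,\,p-z_c(p)+1\}$. So each of the at
most $nm$ decrements takes $O(k)$ time.

Whether a pair $(i,c)$ with $a_i\in A_c$ satisfies~\eqref{eq:viol} depends
only on $D_i$ and $L_c$. We keep a list of pairs to be tested, which
initially contains all pairs. A pair is removed when it is tested, and is
inserted again whenever its $D_i$ or $L_c$ changes. Each $D_i$ and each $L_c$
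changes at most $m$ times, so there are $O(knm)$ tests in total. When the
list is empty, no pair satisfies~\eqref{eq:viol}, and one run of \Gr\ returns
a solution in $O(nm)$ time. Sorting the houses and the agents accounts for
the term $m\log m$.
\end{proof}

Thresholds allow us to handle a few agents with arbitrary preferences.

\begin{theorem}\label{thm:dev}
Given a set $T$ of $t$ agents such that one ordering fits all agents outside
$T$, \SH\ can be solved in $O(n^2m^{t+2})$ time.
\end{theorem}

\begin{proof}
Number the houses along an ordering that fits $A\setminus T$. We try each of
the at most $m^t$ allocations $\pi$ to $T$ in which no agent of $T$ envies
another.

An agent $a_i\notin T$ who holds $p$ envies nobody in $T$ exactly when
$\lambda_{ij}u_i(p)\ge u_i(\pi(a_j))$ for all $a_j\in T$. The houses $p$
satisfying this condition form a non-empty prefix of $[m]$. Let $D^0_i$ be
its last house.

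An agent $a_j\in T$ with $u_j(p)\le u_j(\pi(a_j))$ never envies the holder of
$p$. If $u_j(p)>u_j(\pi(a_j))$, then she does not envy the holder exactly
when his weight is at least $w_ju_j(p)/u_j(\pi(a_j))$, read as $\infty$ if
the denominator is zero. For $p\notin\pi(T)$, let $\tau(p)$ be the largest of
these bounds, or $0$ if there is none. For $p\in\pi(T)$, let
$\tau(p)=\infty$.

The SAEF extensions of $\pi$ are now exactly the solutions for the agents
$A\setminus T$ with deadlines $D^0$ and thresholds $\tau$. We can search for
one in $O(n^2m^2)$ time.
\end{proof}

For fixed $t$, the problem stays polynomial if $T$ is not given, since we can
try all sets of $t$ agents.

\subsection{Few weights and few orders}

\begin{theorem}\label{thm:xp}
\SH\ with $k$ weights and at most $d$ orders can be solved in $m^{kd+O(1)}$
time. The orderings need not be given.
\end{theorem}

\begin{proof}
We enumerate all tuples $(F_1,\dots,F_k)$ of non-empty sets of at most $d$
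houses. There are at most $m^{kd}$ of them. For each tuple, let
$\theta_{i,c}=\max_{r\in F_c}u_i(r)$. We build a bipartite graph in which
agent $a_j$ is adjacent to house $r$ if, for every $c$ with $a_j\in A_c$,
\[
u_i(r)\le\theta_{i,c}\ \text{ for all }a_i\in A_c,
\qquad\text{and}\qquad w_j\theta_{j,c}\le\omega_c\,u_j(r).
\]
Then we look for a matching that covers all agents. Such a matching $\pi$
satisfies
$w_i\max_{r\in\pi(A_c)}u_i(r)\le w_i\theta_{i,c}\le\omega_c u_i(\pi(a_i))$
for all $c$ and $a_i\in A_c$, so it is SAEF by Property~\ref{p:char}.

Conversely, let $\pi$ be SAEF. Let $F_c$ consist of the first house of
$\pi(A_c)$ in each of the orderings. Then
$\theta_{i,c}=\max_{r\in\pi(A_c)}u_i(r)$ for every agent $a_i$. By
Property~\ref{p:char}, $\pi$ is a matching in the graph of this tuple.
\end{proof}

\section{Hard Cases}\label{sec:hard}

Our two NP-hardness proofs start from the following NP-complete
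problem~\cite{gj79}.

\noindent\rule{\linewidth}{0.2mm}
\textsc{Exact Cover by 3-Sets}\\
\textbf{Instance:} Three-element subsets $S_1,\dots,S_N$ of $[3q]$.\\
\textbf{Task:} Decide whether there is $C\subseteq[N]$ such that the sets
$S_s$, $s\in C$, partition $[3q]$.\\
\rule{\linewidth}{0.2mm}

We may assume that every element lies in some set, so that $N\ge q$.

Both reductions use only two utility values $0<\alpha<\beta$. An agent
\emph{likes} the houses that she values at $\beta$, and she is \emph{content}
if she holds one of them. We call such an instance \emph{graded} if $m=n$ and
any two weights $w<w'$ in it satisfy $\beta w\le\alpha w'$. As in the
reduction of Liu and Xiao, an agent can then give up a better house only to a
heavier agent.

\begin{property}\label{p:graded}
In a graded instance, an allocation is SAEF if and only if, for every agent
who is not content, all the houses she likes are held by strictly heavier
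agents.
\end{property}

\begin{proof}
Every house is allocated, and a content agent envies nobody. An agent $a_i$
who is not content can only envy the holder $a_j$ of a house she likes. She
does so exactly when $\beta>\lambda_{ij}\alpha$, which in a graded instance
is equivalent to $w_j\le w_i$.
\end{proof}

\subsection{Two weights and two values}

\begin{theorem}\label{thm:weights}
Fix values $0<\alpha<\beta$ and weights $w<w'$ with $\beta w\le\alpha w'$.
\SH\ is NP-complete even when all utilities are in $\{\alpha,\beta\}$, all
weights are in $\{w,w'\}$, $m=n$, and each agent likes exactly two houses.
\end{theorem}

\begin{proof}
We call agents of weight $w$ \emph{light} and agents of weight $w'$
\emph{heavy}.

\textit{(a) Set gadgets:} For each $s\in[N]$, we create three houses
$R_s=\{r_{s,e}:e\in S_s\}$. For each of the three pairs of houses in $R_s$,
we create a light agent who likes exactly this pair.

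\textit{(b) Element gadgets:} Suppose that element $e$ lies in $f_e$ sets. We
call the houses $r_{s,e}$ the \emph{houses of $e$} and list them in any
order. We create $f_e-1$ heavy agents, where the $j$-th agent likes exactly
the $j$-th and the $(j+1)$-th house of $e$.

There are $3N-3q$ heavy agents. We add $3N-3q$ dummy houses that nobody
likes, and obtain a graded instance.

Assume that $C$ is an exact cover. For $s\in C$, we give the houses of $R_s$
to the three light agents of this gadget cyclically, so that all three are
content. This uses exactly one house of each element $e$, say the $p$-th one.
The $j$-th heavy agent of $e$ takes the $j$-th house of $e$ if $j<p$, and the
$(j+1)$-th house otherwise. The remaining $3(N-q)$ light agents take the
dummy houses. Only these agents are not content, and all the houses they like
are held by heavy agents. By Property~\ref{p:graded}, the allocation is SAEF.

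Assume that an SAEF allocation exists. By Property~\ref{p:graded}, all heavy
agents are content. So exactly one house of each element is held by a light
agent. Suppose that a light agent holds a house of $R_s$. The two light
agents who like this house must be content, so light agents hold at least two
houses of $R_s$. Each of the three light agents of the gadget likes one of
these two houses, so all three must be content. Thus light agents hold either
all of $R_s$ or none of it. The indices $s$ of the first kind form an exact
cover.
\end{proof}

In particular, the problem is NP-complete when all weights and utilities are
in $\{1,2\}$. The number of liked houses is also best possible. If each agent
likes at most one house, then whether $a_j$ is envied depends only on the
pair $(a_j,\pi(a_j))$, and the problem reduces to bipartite matching.

\begin{corollary}\label{cor:sets}
Fix a set $V$ of non-negative integers and a set $W$ of positive rationals.
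\SH\ with utilities in $V$ and weights in $W$ is NP-hard if there are
$\alpha<\beta$ in $V$ and $w<w'$ in $W$ with $\beta w\le\alpha w'$.
Otherwise, it can be solved in polynomial time.
\end{corollary}

\begin{proof}
The inequality forces $\alpha>0$, so the first part follows from
Theorem~\ref{thm:weights}. For the second part, suppose that an SAEF
allocation is not SEF. Then $\alpha=u_i(\pi(a_i))<u_i(\pi(a_j))=\beta$ for
some $i$ and $j$. Hence $\beta w_i\le\alpha w_j$, and so $w_i<w_j$, which is
excluded. Thus SAEF and SEF coincide, and the algorithm of~\cite{gan}
applies.
\end{proof}

\subsection{Two orders and two values}

Next, we show that Theorem~\ref{thm:one} does not extend to two orders unless
$\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:orders}
\SH\ is NP-complete even when $m=n$, there are only two utility values, one
ordering fits all agents of maximum weight, and a second ordering fits all
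other agents. This holds even if all numbers are integers encoded in unary.
\end{theorem}

\begin{proof}
Let $H=N+5q$, $B=12N+H$ and $M=6q+1$. The agents are divided into classes
$0,1,\dots,N$, and class $s$ has weight $N+1-s$. So a smaller index means a
heavier class. We set $\alpha=N$ and $\beta=N+1$. Any two weights $w<w'$
satisfy $w'/w\ge(N+1)/N=\beta/\alpha$.

\textit{(a) Houses:} For each $s\in[N]$, we create a block $R_s=P_s\cup Q_s$
with $|P_s|=6$ and $|Q_s|=B$, and we mark one house $h_s\in Q_s$. We write
$R_{<s}=R_1\cup\dots\cup R_{s-1}$. We also create a set $Z$ of $6N+H$ dummy
houses. Each house has a \emph{level}. The six houses of $P_s$ have the
levels $e$ and $M-e$ for $e\in S_s$, which sum to $3M$. The marked houses
have level $0$, and all other houses have level $M$.

\textit{(b) Selectors:} Class $0$ consists of $H$ \emph{selectors}. Each
selector has a \emph{limit} and likes exactly the houses whose level is at
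most her limit. There are $N-q$ selectors with limit $0$, and one selector
with limit $x$ for each $x\in[6q]$.

\textit{(c) Set gadgets:} For each $s\in[N]$, class $s$ consists of
\begin{itemize}
\item seven \emph{guards}, who like exactly $R_{<s}$;
\item five \emph{movers}, who like exactly $R_{<s}\cup P_s$;
\item $B$ \emph{residents}, who like exactly $R_{<s}\cup R_s$.
\end{itemize}

We have $n=m=N(B+12)+H$, so the instance is graded. Sorting the houses by
non-decreasing level fits all selectors. The ordering
$P_1,Q_1,\dots,P_N,Q_N,Z$ fits all other agents.

Assume that $C$ is an exact cover. Each level in $[6q]$ occurs exactly once
in $\bigcup_{s\in C}P_s$, and we give that house to the selector with the
same limit. For $s\in C$, the residents of class $s$ take $Q_s$. For
$s\notin C$, a selector with limit $0$ takes $h_s$, the five movers and one
resident of class $s$ take $P_s$, and the other residents of class $s$ take
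$Q_s\setminus\{h_s\}$. The $7N$ guards and the remaining $5q$ movers take
$Z$, which has $7N+5q$ houses. Only the agents in $Z$ are not content. The
houses of $R_{<s}$ are held by classes with index less than $s$, and for
$s\in C$ the houses of $P_s$ are held by selectors. By
Property~\ref{p:graded}, the allocation is SAEF.

Assume that an SAEF allocation exists. We first prove the following
statements by induction on $s\in[N]$.
\begin{itemize}
\item[$(\mathrm{I}_s)$] Every house of $R_{<s}$ is held by an agent whose
class has index less than $s$.
\item[$(\mathrm{II}_s)$] Every resident of class $s$ holds a house of $R_s$.
\end{itemize}
Statement $(\mathrm{I}_1)$ is vacuous. Suppose that $(\mathrm{I}_s)$ holds,
and that $(\mathrm{II}_{s'})$ holds for all $s'<s$. The residents of the
classes $1,\dots,s-1$ are outside $R_s$, and the classes $0,\dots,s-1$ have
only $H+12(s-1)<|R_s|$ other agents. So some house of $R_s$ is held by an
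agent whose class has index at least $s$. By Property~\ref{p:graded}, all
residents of class $s$ are content, and by $(\mathrm{I}_s)$ they hold houses
of $R_s$. This proves $(\mathrm{II}_s)$.

Now let $s<N$, and suppose that $(\mathrm{I}_{s+1})$ fails. By
Property~\ref{p:graded}, the seven guards of class $s+1$ are content, and by
$(\mathrm{I}_s)$ they hold houses of $R_s$. Together with the residents of
class $s$, they occupy $B+7>|R_s|$ houses of $R_s$, a contradiction. This
completes the induction.

Every selector likes $h_1$ and has maximum weight, so every selector is
content. Hence selectors hold only marked houses and houses of the sets
$P_s$. Let $J$ be the set of indices $s$ such that a selector holds $h_s$.
The selectors with limit $0$ show that $|J|\ge N-q$.

Let $s\in J$. Since $|Q_s\setminus\{h_s\}|=B-1$, statement $(\mathrm{II}_s)$
implies that a resident of class $s$ holds a house of $P_s$. The five movers
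of class $s$ like this house and have the same weight as its holder. So they
are content, and by $(\mathrm{I}_s)$ they hold the other five houses of
$P_s$. Thus no selector holds a house of $P_s$. Counting the selectors, we
get
\[
N+5q=H\le|J|+6(N-|J|),
\]
that is, $|J|\le N-q$. Therefore $C=[N]\setminus J$ has exactly $q$ elements.
The selectors with limit $0$ hold all the houses $h_s$ with $s\in J$, and the
other $6q$ selectors hold exactly the houses of $\bigcup_{s\in C}P_s$.

The levels of these $6q$ houses sum to $3Mq=1+2+\dots+6q$, which is also the
sum of the limits of their holders. No level exceeds the limit of its holder,
so each level equals that limit. In particular, each $e\in[3q]$ is a level in
exactly one $P_s$ with $s\in C$. The levels of $P_s$ that lie in $[3q]$ are
precisely the elements of $S_s$. Hence $C$ is an exact cover.
\end{proof}

If the weights are encoded in binary, the same proof works for any fixed
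values $0<\alpha<\beta$: we give class $s$ the weight $\alpha^s\beta^{N-s}$.

Now we can prove the dichotomy.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $v^*=1$, every allocation is SAEF. If $k^*=1$, then SAEF and SEF coincide
and the algorithm of~\cite{gan} applies. Theorem~\ref{thm:one} covers
$d^*=1$, and Theorem~\ref{thm:xp} covers finite $k^*$ and $d^*$. In every
other case, $k^*,v^*,d^*\ge2$ and one of $k^*,d^*$ is infinite. Hardness
follows from Theorem~\ref{thm:weights} if $d^*=\infty$, and from
Theorem~\ref{thm:orders} if $k^*=\infty$.
\end{proof}

\subsection{Parameterized hardness}

Finally, we show that the exponent in Theorem~\ref{thm:xp} must depend on
both $k$ and $d$ unless $\mathrm{FPT}=\mathrm{W[1]}$. Given a graph and an
integer $q$, \textsc{Perfect Code} asks whether there are $q$ vertices whose
closed neighborhoods partition the vertex set. It is W[1]-hard with respect
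to $q$~\cite{df}.

\begin{theorem}\label{thm:w1}
With no bound on the number of utility values, \SH\ is W[1]-hard
(i) with respect to $k$ even when $d\le2$, and
(ii) with respect to $d$ even when $k\le2$.
\end{theorem}

\begin{proof}
Let the graph have vertex set $[N]$ and closed neighborhoods
$S_1,\dots,S_N$. We may assume that $1\le q\le N$.

\textit{(a) Houses:} We create $q$ pools. Each pool contains one block of
$2N$ houses for each vertex $s$. In a block of $s$, there is one house of
level $e$ and one of level $-e$ for each $e\in S_s$, and all other houses
have level $0$. We number the $K=qN$ blocks from $1$ to $K$, pool by pool.

Let $\Lambda$ be the multiset of the levels of all houses. Let $\Gamma$ be
the multiset of size $2Nq$ that contains each of $\pm1,\dots,\pm N$ once and
otherwise consists of zeros. Closed neighborhoods are non-empty, so $q$
blocks have the level multiset $\Gamma$ if and only if their vertices are
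distinct and form a perfect code. If $\Gamma$ is not contained in $\Lambda$,
we therefore output a fixed no-instance with $k=d=1$.

\textit{(b) Selectors:} For each member $x$ of the multiset $\Lambda-\Gamma$,
we create a selector with weight $q+1$ and limit $x$. She values the houses
of level at most $x$ at $1$, and all other houses at $0$. One ordering fits
all selectors.

\textit{(c) Groups:} We create groups $G_1,\dots,G_q$ of $2N$ agents each.
For (i), the agents of $G_j$ have weight $j$ and value each house of block
$b$ at $qK+b$. For (ii), they have weight $1$, use these utilities in pool
$j$, and value all other houses at $0$.

We have $m=n$. In (i), $d\le2$ and $k\le q+1$. In (ii), $k\le2$ and
$d\le q+1$.

Assume that $\{s_1,\dots,s_q\}$ is a perfect code. We give $G_j$ the block of
$s_j$ in pool $j$. The remaining levels form $\Lambda-\Gamma$, so each
selector can take a house whose level equals her limit, and then she envies
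nobody. An agent of $G_j$ values her house at least as much as the house of
any agent who is not heavier. Any two of her positive utilities differ by a
factor less than $(q+1)/q$, while any two distinct weights differ by a factor
at least $(q+1)/q$. So she does not envy heavier agents either.

Assume that an SAEF allocation exists. Every agent values some house
positively, and every house is allocated, so every agent must receive
positive utility. The agents of one group have the same weight and the same
utility function, so they must receive equal utilities. Hence each group
occupies exactly one whole block, and the selectors hold all the other
blocks. The levels in these other blocks sum to $0$, and so do the limits of
the selectors. No level exceeds the limit of its holder, so each level equals
that limit. Thus the $q$ blocks of the groups have the level multiset
$\Gamma$, and their vertices form a perfect code.
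\end{proof}

\section{Conclusion}

We have shown that \SH\ is polynomial-time solvable under identical order
preferences, which answers the question of Liu and Xiao, and that it is
NP-complete with two weights and two utility values. These results are part
of a dichotomy that covers all bounds on the numbers of weights, values and
orders.

One question remains about preferences that are close to an identical order.
Theorem~\ref{thm:dev} handles any fixed number $t$ of agents who deviate from
a common ordering, while Theorem~\ref{thm:orders} gives NP-hardness for
unbounded $t$. We do not know whether the problem is fixed-parameter
tractable with respect to $t$.

\end{document}
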